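\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\setcitestyle{authoryear,round}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{How well local entropies approximate partition functions:\\ lower bounds for variational methods under correlation decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risteski (2016) approximated Ising partition functions by combining convex hierarchies with an upper bound on entropy built from the entropies of small sets of spins. He asked whether a similar approach can match the approximation schemes known under correlation decay. We show that it cannot, for \emph{any} upper bound derived from such local entropies by Shannon's inequalities. This holds at arbitrarily high temperature, and even if the hierarchy is replaced by the exact polytope of distributions.

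We also find the best error attainable with sets of size $k$, up to constants in the exponent. For the ferromagnet on $n$ spins at inverse temperature $\beta$ bounded away from the tree uniqueness threshold on the high temperature side, the error in the log-partition function is $n\beta^{\Theta(\log k)}$ on \emph{every} regular expander of bounded degree. On the $D$-dimensional lattice it is $n\beta^{\Theta(k^{1/(D-1)})}$. A constant factor approximation of the partition function therefore needs marginals with $2^{n^{\Omega(1)}}$ entries on expanders and $n^{\Theta(\log n)}$ entries in three dimensions, while polynomial size suffices on planar graphs of bounded degree. At every temperature, zero error is attainable exactly when the treewidth is less than $k$.

The lower bounds come from perturbing the entropy function of the Gibbs distribution, keeping it submodular and leaving all small sets untouched.
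\end{abstract}

\section{Introduction}

The logarithm of a partition function is the maximum, over all distributions, of average energy plus entropy. A convex variational method bounds this maximum from above by making two changes. It enlarges the set of distributions to a set of locally consistent marginals, and it replaces the entropy by a \emph{surrogate} that can be computed from those marginals.

\citet{risteski} proved guarantees for such a method on dense and low threshold rank Ising models, using the Sherali-Adams and Lasserre hierarchies and a surrogate based on the chain rule. These guarantees do not need correlation decay. When correlation decay does hold, they are far weaker than what is otherwise known: on bounded degree graphs, the method of \citet{weitz} approximates the partition function within a factor $1+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ (see \citet{zhang} for the Ising model). Risteski's paper ends by asking whether a similar variational approach can recover results of this kind.

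The natural attempt is a better surrogate, and there are many to choose from. They include tree-reweighted entropies \citep{wjw}, conditional entropy decompositions \citep{gj}, the Markov entropy decomposition \citep{ph} and fractional covering bounds \citep{hps}. Like Risteski's, each of these is a function of the entropies of small sets, and each is proved to be an upper bound using only the monotonicity and submodularity of entropy. We study the strongest surrogate with these two features. It is the value of an exponentially large linear program, which \citet{mhd} used, for sets of size two, in the analysis of data.

The closest earlier work on convergence is by \citet{scalet}. They show that on $D$-dimensional lattices at high temperature (including certain quantum ones), the Markov entropy decomposition reaches error $\epsilon$ with sets of size $O(\log^D(n/\epsilon))$. The known limitations concern other questions. \citet{jkr} sharpen the analysis of Risteski's relaxation and prove that correlation rounding is optimal. Their running time lower bound assumes Gap-ETH and relies on computationally hard instances. \citet{ffs} prove limitations of two particular families of entropy constraints for quantum ground energies. We know of no earlier lower bound that applies to all local entropy surrogates on models with correlation decay.

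We make two contributions.

First, we prove unconditional lower bounds for this entire class of surrogates. The examples are uniform ferromagnets without an external field, on an arbitrary expander or on a box in $\mathbb{Z}^D$. Within the class, the answer to Risteski's question is negative, already for the three-dimensional Ising model.

Second, we show that the lower bounds have the right form, by analyzing a chain rule surrogate adapted to the graph. On lattices this lowers the size of the sets to $O(\log^{D-1}(n/\epsilon))$, which is optimal.

\section{Overview of results}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $d$, and let $\beta>0$. We consider the Ising model
\[
p(x)=\frac1\Z\exp\Big(\beta\sum_{ij\in E}x_ix_j\Big),\qquad x\in\{-1,1\}^V .
\]
Correlation decay holds when $(d-1)\tanh\beta<1$.

A relaxation has \emph{level $k$} if its surrogate can be derived by Shannon's inequalities from the entropies of sets of at most $k$ spins. Its \emph{error} is its value minus $\log\Z$. Section~\ref{s:prelim} makes this precise and defines two numbers $\gap_k\le\err_k$. The first is a lower bound on the error of every level $k$ relaxation, whatever its feasible region and whether or not it is convex. The second is the least error of a level $k$ relaxation that maximizes a concave function over $k$ levels of Sherali-Adams.

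We call a $d$-regular graph an \emph{$\eta$-expander} if the second largest eigenvalue of its lazy random walk is at most $1-\eta$.

\begin{thm}\label{t:exp}
Fix $d\ge3$, $\eta\in(0,1]$ and $\beta_0>0$ with $(d-1)\tanh\beta_0<1$. There are $c,C>0$ such that for every $d$-regular $\eta$-expander, every $\beta\in(0,\beta_0]$ and every $2\le k\le cn$,
\[
n\beta^{C\log k}\le\gap_k\le\err_k\le Cn\beta^{c\log k}.
\]
The upper bound holds for all graphs of maximum degree $d$.
\end{thm}

So at a fixed temperature, the error per spin decays only polynomially in the level. On lattices it decays faster, at a rate set by the dimension.

\begin{thm}\label{t:lat}
Fix $D\ge2$ and $\beta_0>0$ with $(2D-1)\tanh\beta_0<1$. There are $c,C>0$ such that for the grid $[N]^D$, every $\beta\in(0,\beta_0]$ and every $2\le k\le cN^{D-1}$,
\[
n\beta^{Ck^{1/(D-1)}}\le\gap_k\le\err_k\le Cn\beta^{ck^{1/(D-1)}}.
\]
\end{thm}

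The junction tree formula gives an exact level $k$ relaxation on graphs of treewidth less than $k$. We prove the converse, for each individual graph and temperature.

\begin{thm}\label{t:tw}
Let $G$ be any graph, $\beta>0$ and $k\ge2$. If $G$ has treewidth less than $k$, then $\err_k=0$. Otherwise $\gap_k>0$.
\end{thm}

Section~\ref{s:disc} translates these results into bounds on program size, and says which methods they do not cover.

\subsection{Outline of the techniques}

Integrality gaps are usually proved by constructing marginals that come from no distribution. We keep the true marginals of $p$ and construct a false \emph{entropy function}. Let $h(S)$ be the entropy of the spins in $S$. We look for a set function $g$ that vanishes on sets of size at most $k$ and is large at $V$, such that $h+\delta g$ is monotone and submodular for some $\delta>0$. Every derivation from Shannon's inequalities then applies equally to $h+\delta g$, so it overestimates $h(V)$ by at least $\delta g(V)$.

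The difficulty is that many of the inequalities are tight at $h$. Whenever $S$ separates $i$ from $j$, the conditional mutual information $I(x_i;x_j\mid x_S)$ is zero. We show that it is at least $\gamma^r$, for a constant $\gamma>0$, whenever a path of length $r$ joins $i$ to $j$ outside $S$ (Lemma~\ref{l:slack}). Thus $g$ may violate submodularity at such triples $(i,j,S)$, and we need it to be submodular at all the others.

We give two constructions. The first is the indicator that $S$ meets every member of a bramble (Lemma~\ref{l:bramble}), which handles lattices and treewidth. It is not enough for expanders, since a graph of large girth has no brambles of small diameter and large order. The second starts from a family of connected sets that intersect one another much more often than they cover any one vertex, and truncates a quadratic function of that family (Lemma~\ref{l:overlap}). Random walks supply such a family in every expander.

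For the upper bounds we order the vertices and condition each spin on the earlier spins that it can reach by a short path through later ones.

\section{Preliminaries}\label{s:prelim}

Logarithms are natural, and $k\ge2$ throughout. We write $\mu_S$ for the marginal of $\mu$ on $S$, and $S+i$ for $S\cup\{i\}$. For $f:2^V\to\mathbb{R}$ and distinct $i,j\notin S$, put
\[
\partial_if(S)=f(S+i)-f(S),\qquad
\partial_{ij}f(S)=f(S+i+j)-f(S+i)-f(S+j)+f(S).
\]
A \emph{polymatroid} is a function with $f(\emptyset)=0$ that is monotone ($\partial_if\ge0$) and submodular ($\partial_{ij}f\le0$). Shannon's inequalities say that $S\mapsto H(\mu_S)$ is a polymatroid. For $h(S)=H(p_S)$ we have
\[
\partial_ih(S)=H(x_i\mid x_S),\qquad \partial_{ij}h(S)=-I(x_i;x_j\mid x_S).
\]

\subsection{Variational methods}

Let $\mathcal{E}(\mu)=\beta\sum_{ij\in E}\E_\mu[x_ix_j]$. The Gibbs variational principle states that $\mathcal{E}(\mu)+H(\mu)\le\log\Z$ for every distribution $\mu$, with equality at $\mu=p$.

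\begin{defn}
For a distribution $\mu$ on $\{-1,1\}^V$, let
\[
H^*_k(\mu)=\max\big\{u(V): u\text{ is a polymatroid and }u(S)=H(\mu_S)\text{ for all }|S|\le k\big\}.
\]
A \emph{level $k$ relaxation} is a program $\sup_{\mu\in\mathcal{M}'}\{\mathcal{E}(\mu)+\tilde H(\mu)\}$ such that every distribution $\mu$ is feasible and satisfies $\tilde H(\mu)\ge H^*_k(\mu)$. Both $\mathcal{M}'$ and $\tilde H$ may depend on $G$ and $\beta$.
\end{defn}

Suppose that $\tilde H$ is a function $\Phi$ of the entropies of sets of size at most $k$, and that Shannon's inequalities prove $H\le\tilde H$. The same proof gives $u(V)\le\Phi((u(S))_{|S|\le k})$ for every polymatroid $u$, so $\tilde H\ge H^*_k$. This covers Risteski's functional
\[
\min_{|S|\le k-1}\Big\{H(\mu_S)+\sum_{i\notin S}H(\mu_i\mid\mu_S)\Big\}.
\]
It also covers the other surrogates named in the introduction, with any choice of trees, orderings, weights and regions of size at most $k$, as well as averages and minima of them.

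Evaluating the objective at $\mu=p$ shows that every level $k$ relaxation has error at least
\[
\gap_k:=H^*_k(p)-H(p)\ge0 .
\]

\subsection{The Sherali-Adams hierarchy}

A point of $\mathrm{SA}(k)$ consists of a distribution $\mu_S$ on $\{-1,1\}^S$ for each $|S|\le k$, any two of which agree on their common coordinates. We define $\err_k$ as the infimum of the errors of level $k$ relaxations with $\mathcal{M}'=\mathrm{SA}(k)$ and $\tilde H$ concave. Clearly $\gap_k\le\err_k$. The hierarchy enters only our upper bounds. Since $p$ is always feasible, the lower bounds hold with any number of Sherali-Adams or Lasserre levels.

\section{Perturbing the entropy function}

Throughout this section $\beta>0$ is arbitrary. Put
\[
\sigma=\cosh^{-2}(d\beta),\qquad \gamma=\tfrac12\beta^2\sigma^4 .
\]
Since $\beta\sigma\le\beta/(1+\beta^2)\le1/2$, we have $\gamma\le\sigma^2/8\le1/8$.

We begin by measuring the slack of $h$ in Shannon's inequalities. Lower bounds on conditional covariances in ferromagnets play a similar role in structure learning \citep{goel}.

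\begin{lem}\label{l:slack}
For all $i\notin S$ we have $H(x_i\mid x_S)\ge\gamma$. If distinct $i,j\notin S$ are at distance at most $r$ in $G-S$, then $I(x_i;x_j\mid x_S)\ge\gamma^r$.
\end{lem}

\begin{proof}
Given all other spins, $x_i$ has a mean $m$ with $|m|\le\tanh(d\beta)$. As $-t\log t\ge t(1-t)$, its entropy is at least $(1-m^2)/2\ge\sigma/2\ge\gamma$. Conditioning reduces entropy, so the first claim follows.

Let $P$ be a shortest path from $i$ to $j$ in $G-S$. It is an induced path with $\ell\le r$ edges. Call its spins $y_0,\dots,y_\ell$, and condition on all spins outside $P$. The $y_t$ then form a Markov chain with
\[
\Pr(y_0)\propto e^{\varphi_0y_0},\qquad \Pr(y_t\mid y_{t-1})\propto e^{(\varphi_t+\beta y_{t-1})y_t}.
\]
Each neighbor outside $P$ contributes $\pm\beta$ to $\varphi_t$. If $t<\ell$, summing out $y_{t+1},\dots,y_\ell$ contributes one further term of absolute value at most $\beta$. Hence $|\varphi_0|\le d\beta$, and $|\varphi_t|\le(d-1)\beta$ for $t\ge1$. So $y_0$ has variance at least $\sigma$, and $\E[y_t\mid y_{t-1}]$ is an affine function of $y_{t-1}$ with slope
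\[
\tfrac12\big(\tanh(\varphi_t+\beta)-\tanh(\varphi_t-\beta)\big)\ge\beta\sigma .
\]
The covariance of $y_0$ and $y_\ell$ is the variance of $y_0$ times the product of the slopes. Therefore $\Cov(x_i,x_j\mid x_{V\setminus P})\ge\sigma(\beta\sigma)^\ell$.

Now fix only $x_S$. By the law of total covariance,
\[
\Cov(x_i,x_j\mid x_S)\ge\sigma(\beta\sigma)^\ell+\Cov\big(\E[x_i\mid x_{V\setminus P}],\,\E[x_j\mid x_{V\setminus P}]\ \big|\ x_S\big).
\]
In a ferromagnetic Ising model with arbitrary external fields, increasing functions are nonnegatively correlated, and consequently the mean of each spin is increasing in the fields \citep{fkg}. Both conditional expectations are thus increasing functions, and the last covariance is nonnegative.

For two $\pm1$ variables, the $\ell_1$ distance between their joint law and the product of their marginals is the absolute value of their covariance. Applying Pinsker's inequality for each value of $x_S$ gives
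\[
I(x_i;x_j\mid x_S)\ge\tfrac12\sigma^2(\beta\sigma)^{2\ell}\ge\gamma^\ell\ge\gamma^r. \qedhere
\]
\end{proof}

This reduces the lower bounds to a question about the graph alone.

\begin{lem}\label{l:perturb}
Let $r\ge1$ and $L>0$. Suppose that $g:2^V\to\mathbb{R}$ has the following properties:
\begin{enumerate}
\item[(a)] $g(S)=0$ whenever $|S|\le k$;
\item[(b)] $\partial_ig\ge-L$ and $\partial_{ij}g\le L$ everywhere;
\item[(c)] if $\partial_{ij}g(S)>0$, then $i$ and $j$ are at distance at most $r$ in $G-S$.
\end{enumerate}
Then $\gap_k\ge\gamma^rg(V)/L$.
\end{lem}

\begin{proof}
Let $u=h+(\gamma^r/L)g$. By (a), $u$ agrees with $h$ on sets of size at most $k$. By (b) and Lemma~\ref{l:slack}, $\partial_iu\ge\gamma-\gamma^r\ge0$. If $\partial_{ij}g(S)\le0$, then $\partial_{ij}u(S)\le0$ because $h$ is submodular. Otherwise (b), (c) and Lemma~\ref{l:slack} give $\partial_{ij}u(S)\le-\gamma^r+\gamma^r=0$. So $u$ is a polymatroid, and $H^*_k(p)\ge u(V)$.
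\end{proof}

Both of our choices of $g$ use hitting sets. For a family $\mathcal{B}$ of nonempty subsets of $V$, let $\chi_{\mathcal{B}}(S)=1$ if $S$ meets every member of $\mathcal{B}$, and $\chi_{\mathcal{B}}(S)=0$ otherwise.

\begin{prop}\label{p:hit}
The function $\chi_{\mathcal{B}}$ is monotone, and $\partial_{ij}\chi_{\mathcal{B}}\le1$. If $\partial_{ij}\chi_{\mathcal{B}}(S)>0$, then there are $B,B'\in\mathcal{B}$, both disjoint from $S$, with $i\in B\setminus B'$ and $j\in B'\setminus B$.
\end{prop}

\begin{proof}
Monotonicity is clear. Hence $\partial_{ij}\chi_{\mathcal{B}}(S)=\partial_j\chi_{\mathcal{B}}(S+i)-\partial_j\chi_{\mathcal{B}}(S)$ is a difference of two numbers in $\{0,1\}$. It is positive only if $S+i+j$ meets every member while neither $S+i$ nor $S+j$ does. Take $B$ disjoint from $S+j$ and $B'$ disjoint from $S+i$.
\end{proof}

\subsection{Ising models on lattices}

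\begin{defn}
A \emph{bramble of spread $r$} is a family $\mathcal{B}$ of nonempty vertex sets such that for all $B,B'\in\mathcal{B}$, possibly equal, the subgraph induced by $B\cup B'$ is connected and has diameter at most $r$. Its \emph{order} is the least size of a set that meets every member.
\end{defn}

Without the bound on the diameter, these are the brambles of \citet{st}. With it, they are the shallow brambles of \citet{shallow}, up to a constant factor in $r$.

\begin{lem}\label{l:bramble}
Let $r\ge1$. If $G$ has $m$ brambles of spread $r$ and order greater than $k$, contained in pairwise disjoint sets of vertices, then $\gap_k\ge m\gamma^r$.
\end{lem}

\begin{proof}
Let $g$ be the sum of $\chi_{\mathcal{B}}$ over the $m$ brambles. It is monotone, it vanishes on sets of size at most $k$, and $g(V)=m$. At most one summand depends on a given vertex, so $\partial_{ij}g\le1$. If $\partial_{ij}g(S)>0$, Proposition~\ref{p:hit} gives two members of one bramble whose union contains $i$ and $j$ and avoids $S$. This union contains a path from $i$ to $j$ of length at most $r$. Apply Lemma~\ref{l:perturb} with $L=1$.
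\end{proof}

To find brambles we use the standard passage from linked sets to brambles \citep[Theorem~8]{shallow}. Suppose that $U\subseteq V$ has the following property:
\begin{equation}\label{e:linked}
\text{for every $X$ with $|X|\le k$, some ball of radius $R$ in $G[U\setminus X]$ has more than $|U|/2$ vertices.}
\end{equation}
Choose one such ball for each $X$. Any two of them intersect, and no set of size at most $k$ meets them all. So they form a bramble inside $U$ of spread $4R$ and order greater than $k$.

\begin{thm}[Lower bound in Theorem~\ref{t:lat}]\label{t:latlow}
Let $G=[N]^D$ with $D\ge2$, and let $d=2D$ and $\beta>0$. If $k<N^{D-1}/(2D)$, then $\gap_k\ge n\gamma^{5Dt}$, where $t=\lfloor(2Dk)^{1/(D-1)}\rfloor+1$.
\end{thm}

\begin{proof}
We have $t\le N$ and $t^{D-1}>2Dk$. Let $U$ be a box of side $t$. Join each ordered pair $(a,b)\in U^2$ by the path that corrects the coordinates one at a time, in order. This path has length at most $Dt$. Requiring a given vertex to lie on a given one of its $D$ segments fixes $D-1$ of the $2D$ coordinates of $(a,b)$. So each vertex lies on at most $Dt^{D+1}$ of the $t^{2D}$ paths.

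A set $X$ of size at most $k$ therefore meets at most $kDt^{D+1}<t^{2D}/2$ paths. Hence for some $a$, more than half of the paths starting at $a$ avoid $X$. This proves \eqref{e:linked} with $R=Dt$.

The grid contains $\lfloor N/t\rfloor^D\ge n/(2t)^D$ disjoint boxes of side $t$. Lemma~\ref{l:bramble} gives $\gap_k\ge n\gamma^{4Dt}/(2t)^D$, and $2t\le2^t\le\gamma^{-t}$.
\end{proof}

\subsection{Ising models on expanders}

In a graph whose girth is large compared with $r$, a bramble of spread $r$ has order at most two \citep[proof of Lemma~5]{shallow}. To get an error proportional to $n$ at a fixed level, we need a perturbation that exists even when every small neighborhood is a tree. The next lemma drops the requirement that all pairs of sets touch.

\begin{lem}\label{l:overlap}
Let $r\ge1$, and let $B_1,\dots,B_M$ be nonempty vertex sets, not necessarily distinct, each inducing a connected subgraph of diameter at most $r$. Let $B,B'$ be independent uniform samples from this list. Suppose that for some $\omega$,
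\[
\Pr[v\in B]\le\omega\quad\text{for all }v\in V,\qquad\text{and}\qquad\Pr[B\cap B'\ne\emptyset]\ge11k\omega .
\]
Then $\gap_k\ge\gamma^{2r}/\omega$.
\end{lem}

\begin{proof}
Let $b$ be the largest number of sets in the list that contain a common vertex, so $1\le b\le\omega M$. Let $\Gamma$ be the graph on $[M]$ in which distinct $a,a'$ are adjacent if $B_a\cap B_{a'}\neq\emptyset$. Write $e(A)$ for the number of its edges inside $A\subseteq[M]$. The hypothesis gives
\begin{equation}\label{e:edges}
2e([M])+M\ge11kbM .
\end{equation}
Put $q=2bk$, and for $A\subseteq[M]$ define
\[
f(A)=q|A|-e(A),\qquad
\bar f(A)=\begin{cases}\min\{f(A),\,q^2/2\}&\text{if }|A|\le q,\\ q^2/2&\text{if }|A|>q.\end{cases}
\]
The two functions agree when $|A|\le bk$, since then $f(A)\le q^2/2$. They differ greatly at $[M]$, where $f$ is negative.

We claim that $\bar f$ is a polymatroid. The function $f$ is submodular, and $\partial_af(A)\ge q-|A|$, so $f$ is monotone on sets of size at most $q+1$. If $|A|=q$, then $f(A)\ge q^2-\binom q2\ge q^2/2$. It follows that $\bar f=q^2/2$ on all sets of size at least $q$, and that $\bar f=\min\{f,q^2/2\}$ on all sets of size at most $q+1$. If $|A|\ge q$, the first and second differences of $\bar f$ at $A$ therefore vanish. If $|A|<q$, these differences involve only sets of size at most $q+1$. On those sets $\bar f$ is a concave nondecreasing function of a monotone submodular function, so the differences have the required signs. This proves the claim.

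For $S\subseteq V$ let $\pi(S)=\{a:B_a\cap S\ne\emptyset\}$, and let $\chi_a(S)$ be the indicator that $a\in\pi(S)$. Our perturbation is
\[
g=\bar f\circ\pi-f\circ\pi=\bar f\circ\pi-q\sum_{a\in[M]}\chi_a+\sum_{aa'\in E(\Gamma)}\chi_a\chi_{a'} .
\]
If $|S|\le k$, then $|\pi(S)|\le bk$, so $g(S)=0$. We examine the three terms in turn.
\begin{itemize}
\item The function $\bar f\circ\pi$ is monotone and submodular, because $\bar f$ is a polymatroid, $\pi(S\cup T)=\pi(S)\cup\pi(T)$ and $\pi(S\cap T)\subseteq\pi(S)\cap\pi(T)$.
\item We have $\partial_{ij}(-\chi_a)(S)=1$ if $B_a$ contains $i$ and $j$ and avoids $S$, and $\partial_{ij}(-\chi_a)(S)=0$ otherwise. At most $b$ of the sets contain $i$. So the second term has first differences at least $-qb$ and second differences at most $qb$.
\item Each product $\chi_a\chi_{a'}$ is monotone. By Proposition~\ref{p:hit}, its second difference at $(i,j,S)$ is at most $1$, and is positive only if $B_a$ and $B_{a'}$ both avoid $S$, one contains $i$ and the other contains $j$. At most $b^2$ edges $aa'$ qualify.
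\end{itemize}
Whenever one of these second differences is positive, $i$ and $j$ lie in one set of the list, or in two intersecting sets, avoiding $S$. They are then at distance at most $2r$ in $G-S$. So Lemma~\ref{l:perturb} applies with distance $2r$ and $L=3kb^2\ge qb+b^2$. Finally, by \eqref{e:edges},
\[
g(V)\ge e([M])-qM\ge\tfrac12(11kb-1-4kb)M\ge3kbM .
\]
Hence $\gap_k\ge\gamma^{2r}M/b\ge\gamma^{2r}/\omega$.
\end{proof}

\begin{rem}
In a vertex-transitive graph whose balls of radius $r$ have $v_r$ vertices, one can take the list of all these balls. The lemma then gives $\gap_k\ge n\gamma^{4r}/v_r$ whenever $v_{2r}\ge11kv_r$.
\end{rem}

In a general expander the balls can have very different sizes. We use random walks, which cover all vertices equally often.

\begin{thm}[Lower bound in Theorem~\ref{t:exp}]\label{t:explow}
For each $\eta\in(0,1]$ there is $C$ such that every $d$-regular $\eta$-expander satisfies $\gap_k\ge n\gamma^{C\log k}$ for all $\beta>0$ and $2\le k<\eta n/16$.
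\end{thm}

\begin{proof}
Let $s=\lceil200/\eta\rceil^2k^2$ and $\ell=\lceil(2/\eta)\log s\rceil$. Since $\log s\le\sqrt s$, we have $\ell\le3\sqrt s/\eta$, and therefore $s\ge66k\ell$.

\emph{Case 1: $s^2\le n$.} Choose a uniformly random center, run $s$ independent lazy random walks of length $\ell$ from it, and let $B$ be the set of visited vertices. This set induces a connected subgraph of diameter at most $2\ell$. All probabilities are rational, so $B$ is a uniform sample from a finite list. Each step of each walk is uniformly distributed, so
\[
\Pr[v\in B]\le(s\ell+1)/n\le\omega:=2s\ell/n .
\]
Let $z_1,\dots,z_s$ be the endpoints of the walks, and let $z'_1,\dots,z'_s$ be those of an independent copy $B'$. Let $Y$ count the pairs $(a,a')$ with $z_a=z'_{a'}$. Then $\E Y=s^2/n$.

By the spectral assumption, a walk from any given start ends at any given vertex with probability at most $1/n+(1-\eta)^\ell\le2/s^2$. Consider two different pairs of indices. One of the two walks in the second pair does not occur in the first. Conditioning on both centers and on all the other walks shows that, given a collision of the first pair, the second collides with probability at most $2/s^2$. Hence $\E Y^2\le3\,\E Y$, and
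\[
\Pr[B\cap B'\ne\emptyset]\ge\Pr[Y>0]\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{s^2}{3n}\ge11k\omega .
\]
Lemma~\ref{l:overlap} gives $\gap_k\ge n\gamma^{4\ell}/(2s\ell)$. As $s\le2^\ell$ and $2\ell\le2^\ell$, this is at least $n\gamma^{5\ell}$, and $\ell=O_\eta(\log k)$.

\emph{Case 2: $s^2>n$.} We verify \eqref{e:linked} for $U=V$ and $R=\lceil\log n/\log(1+\eta/4)\rceil$, by the ball growing argument of \citet{awerbuch}. The spectral assumption implies that at least $2\eta d|A|(1-|A|/n)$ edges leave any set $A$. So a set $A$ of size at most $3n/4$ has at least $\eta|A|/2$ neighbors outside $A$.

Suppose that $|X|\le k$ and that every ball of radius $R$ in $G-X$ has at most $n/2$ vertices. Starting with $G-X$, repeat the following step. Grow a ball around any remaining vertex until the next layer has at most $\eta/4$ times as many vertices as the ball, and then delete the ball and that layer. By the choice of $R$, each ball has radius at most $R$, so it has at most $n/2$ vertices. Stop when the union $A$ of the balls has at least $n/4$ vertices. Before that point at most $|X|+(1+\eta/4)n/4<n$ vertices are missing, so the step can be carried out.

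At the end $n/4\le|A|\le3n/4$, and each neighbor of $A$ outside $A$ lies in $X$ or in a deleted layer. Thus $\eta|A|/2\le|X|+\eta|A|/4$. This forces $|X|\ge\eta n/16>k$, a contradiction.

So \eqref{e:linked} holds, and Lemma~\ref{l:bramble} gives $\gap_k\ge\gamma^{4R}\ge n\gamma^{5R}$, where we used $n\le(1+\eta/4)^R\le\gamma^{-R}$. Since $n<s^2$, we have $R=O_\eta(\log k)$.
\end{proof}

\section{Matching convex relaxations}

Order the vertices as $1,\dots,n$. Let $R_r(v)$ consist of $v$ and all $w<v$ joined to $v$ by a path of length at most $r$ whose inner vertices are greater than $v$. The minimum over orderings of $\max_v|R_r(v)|$ is the strong $r$-coloring number of \citet{ky}. Fix $r\ge1$, put $T_v=R_r(v)\setminus\{v\}$, and consider
\begin{equation}\label{e:prog}
\max_{\mu\in\mathrm{SA}(k)}\Big\{\mathcal{E}(\mu)+\sum_{v}H(\mu_v\mid\mu_{T_v})\Big\},\qquad\text{where }k\ge\max_v|R_{2r}(v)| .
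\end{equation}
The surrogate is a conditional entropy decomposition \citep{gj,ph}. It has level $k$ by the chain rule, and it is concave because conditional entropy is concave. Our analysis follows \citet{scalet} in comparing the local conditional laws of $\mu$ with those of the Gibbs distribution. On lattices, conditioning on a surface rather than a ball is familiar from the computation of entropies of Markov random fields \citep{mp}.

Let $\hat p_v(x_v\mid x_{T_v})$ be the conditional law of $x_v$ under $p$, given $x_{T_v}$ and given that all other spins before $v$ equal $+1$. Define
\[
e_v(x)=\log p(x_v\mid x_1,\dots,x_{v-1})-\log\hat p_v(x_v\mid x_{T_v}),
\]
and let $\osc_w(e_v)$ be the largest change in $e_v$ caused by flipping $x_w$.

\begin{lem}\label{l:telescope}
For every $\beta>0$, the error of \eqref{e:prog} is at most $\sum_v\|e_v\|_\infty+\sum_{v,w}\osc_w(e_v)$. This remains true if the program keeps only the $n$ marginals on the sets $R_{2r}(v)$, required to agree on pairwise intersections.
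\end{lem}

\begin{proof}
Put
\[
f_v(x)=\beta\sum_{w<v,\ wv\in E}x_wx_v-\log\hat p_v(x_v\mid x_{T_v}),
\]
which depends only on the spins in $R_r(v)$. By nonnegativity of relative entropy, $H(\mu_v\mid\mu_{T_v})\le-\E_\mu\log\hat p_v$. So the objective is at most $\sum_v\E_\mu f_v$. By the chain rule for $p$,
\[
F:=\sum_vf_v=\log\Z+\sum_ve_v .
\]
A pointwise bound on $F$ is not enough, because $\mu$ need not be a distribution. We therefore regroup $F$ into local terms.

Let $x^w$ be $x$ with all coordinates after $w$ replaced by $+1$, so that $x^0=\mathbf 1$ and $x^n=x$. The difference $f_v(x^w)-f_v(x^{w-1})$ vanishes unless $w\in R_r(v)$. In that case it depends only on the coordinates $i\in R_r(v)$ with $i\le w$. All of these lie in $R_{2r}(w)$. This is clear if $w=v$ or $i=w$. Otherwise $i<w<v$, and joining the paths from $v$ to $w$ and from $v$ to $i$ gives a walk from $w$ to $i$ of length at most $2r$ whose inner vertices are at least $v$.

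By consistency, for fixed $w$ the expectations of all these differences can be taken under the single distribution $\mu_{R_{2r}(w)}$. Therefore
\[
\sum_v\E_\mu f_v=F(\mathbf 1)+\sum_w\E_{\mu_{R_{2r}(w)}}\big[F(x^w)-F(x^{w-1})\big]
\le\log\Z+\sum_v\|e_v\|_\infty+\sum_{v,w}\osc_w(e_v).\qedhere
\]
\end{proof}

\begin{prop}\label{p:upper}
Suppose that $d\ge3$ and $\alpha:=(d-1)\tanh\beta<1$. Let $\kappa=\log(1/\alpha)/\log(d/\alpha)$. Both programs in Lemma~\ref{l:telescope} have error at most $\dfrac{12\beta d^3}{1-\alpha}\,n\,\alpha^{\kappa r}$.
\end{prop}

\begin{proof}
Write $\theta=\tanh\beta$. We use the self-avoiding walk tree of \citet{weitz}, which is valid for all two-spin systems (see also \citealp{zhang}). For $v\notin U$, the law $p(x_v\mid x_U)$ equals the root marginal of the Ising model on the tree of self-avoiding walks from $v$. A walk stops when it reaches $U$, and that leaf is given the spin of the vertex reached. It also stops when it closes a cycle, and that leaf is given a spin that does not depend on $x_U$.

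On a tree, the root marginal is $e^{\varphi x_v}/(2\cosh\varphi)$, where the field $\varphi$ is a sum over children. A child with a fixed spin contributes $\pm\beta$. A free child with field $\varphi'$ in its own subtree contributes $\operatorname{artanh}(\theta\tanh\varphi')$, which is $\theta$-Lipschitz in $\varphi'$. The logarithm of the root marginal is $2$-Lipschitz in $\varphi$. Induction on the tree gives
\begin{equation}\label{e:saw}
\big|\log p(x_v\mid x_U)-\log p(x_v\mid x'_U)\big|\le4\beta\sum_P\theta^{|P|-1}.
\end{equation}
Here $P$ ranges over the paths from $v$ to a vertex where $x_U$ and $x'_U$ differ that have no inner vertex in $U$, and $|P|$ is the number of edges. At most $d(d-1)^{\ell-1}$ paths of length $\ell$ have a given endpoint. So the paths of length greater than an integer $t$ with a given endpoint contribute at most $K\alpha^t$ to such a bound, where $K=4\beta d/(1-\alpha)$.

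The two terms of $e_v$ both condition on $U=\{1,\dots,v-1\}$, with assignments that agree on $T_v$. By the definition of $T_v$, only paths of length greater than $r$ appear in \eqref{e:saw}. Hence $\|e_v\|_\infty\le K\alpha^r$.

Fix $w$ and put $t=\lceil\kappa r\rceil$. At most $d^{t+1}$ vertices $v$ are within distance $t$ of $w$, and for each of them $\osc_w(e_v)\le2K\alpha^r$. For the other vertices $v$, apply \eqref{e:saw} to each of the two terms of $e_v$. The paths that appear run from $v$ to $w$ and have length greater than $t$. Summing over $v$,
\[
\sum_v\osc_w(e_v)\le2K\big(d^{t+1}\alpha^r+\alpha^t\big)\le2K(d^2+1)\alpha^{\kappa r},
\]
where we used $d^\kappa\alpha=\alpha^\kappa$. Since $\kappa<1$, Lemma~\ref{l:telescope} bounds the error by $(2d^2+3)Kn\alpha^{\kappa r}\le3d^2Kn\alpha^{\kappa r}$.
\end{proof}

We can now assemble the main results.

\begin{proof}[Proof of Theorems~\ref{t:exp} and~\ref{t:lat}]
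Take $d=2D$ in the case of the grid. In both cases $d\ge3$, so $\beta_0<1$. The ratios $\log\gamma/\log\beta$ and $\kappa\log\alpha/\log\beta$ are positive and continuous on $(0,\beta_0]$, and tend to $2$ and $1$ as $\beta\to0$. Hence $\gamma\ge\beta^{C'}$ and $\alpha^\kappa\le\beta^{c'}$, for positive constants depending only on $d$ and $\beta_0$. The lower bounds follow from Theorems~\ref{t:explow} and~\ref{t:latlow}.

For any ordering of a graph of maximum degree $d$, we have $|R_{2r}(v)|\le d^{2r+1}$. If $k\ge d^3$, we can therefore apply Proposition~\ref{p:upper} with $r=\Omega(\log k)$.

Order the grid lexicographically. A vertex of $R_{2r}(v)$ other than $v$ comes before $v$ and is adjacent to a vertex that does not. Its first coordinate is therefore $v_1$ or $v_1-1$. Thus $|R_{2r}(v)|\le2(4r+1)^{D-1}$. If $k\ge2\cdot5^{D-1}$, we can apply Proposition~\ref{p:upper} with $r=\Omega(k^{1/(D-1)})$.

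For the finitely many smaller $k$, use the constant surrogate $n\log2$. Its error is at most $\beta|E|\le\beta dn/2$, because $\log\Z\ge n\log2$. This is within the claimed bounds after adjusting $c$ and $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tw}]
The largest order of a bramble equals the treewidth plus one \citep{st}. So if the treewidth is at least $k$, there is a bramble of spread $n$ and order greater than $k$. Lemma~\ref{l:bramble} gives $\gap_k\ge\gamma^n>0$.

For $r\ge n$, the strong $r$-coloring number also equals the treewidth plus one (see \citealp{shallow}). So if the treewidth is less than $k$, we may take $r=n$ in \eqref{e:prog} with a suitable ordering. On any path from $v$, the first vertex that comes before $v$ in the ordering then lies in $T_v$. By the Markov property $e_v=0$, and Lemma~\ref{l:telescope} gives $\err_k=0$.
\end{proof}

\section{Discussion of the bounds}\label{s:disc}

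Fix the degree and a temperature with $(d-1)\tanh\beta<1$, and suppose that we want $\Z$ within a factor $1+\epsilon$, where $n^{-O(1)}\le\epsilon\le1$. A program that takes the entropy of $k$ spins and stores their marginal explicitly, as the hierarchies do, has at least $2^k$ variables. The cost depends on the graph as follows.
\begin{itemize}
\item \emph{Planar graphs.} Their strong $r$-coloring numbers are at most $5r+1$ \citep{planar}. By Proposition~\ref{p:upper}, it suffices to keep $n$ marginals on $O(\log(n/\epsilon))$ spins each. This is a convex program of size $\mathrm{poly}(n,1/\epsilon)$, so here local entropies do reach the accuracy of correlation decay algorithms at polynomial size.
\item \emph{Lattices of dimension $D\ge3$.} By Theorem~\ref{t:lat}, level $\Theta(\log^{D-1}(n/\epsilon))$ is necessary and sufficient. In particular, no choice of ordering or conditioning sets makes the quasi-polynomial programs of \citet{scalet} polynomial, even for classical models.
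\item \emph{Expanders.} By Theorem~\ref{t:exp}, level $n^{\Omega(1)}$ is necessary. A program of polynomial size has level $O(\log n)$, and so it overestimates $\Z$ by a factor $\exp(n/\log^{O(1)}n)$.
\end{itemize}

Theorems~\ref{t:latlow} and~\ref{t:explow} hold at every temperature. We have not determined the true rates beyond the tree uniqueness threshold.

The lower bounds concern surrogates derived from local entropies by Shannon's inequalities. They do not apply to surrogates that use the marginals in other ways, such as log-determinant bounds \citep{logdet} or the spectral relaxations of \citet{bach}. Nor do they apply to the Bethe and Kikuchi approximations, which are not upper bounds on the entropy in general.

\section{Conclusion}

We determined, up to constants in the exponent, how accurately Shannon's inequalities and local entropies can bound the partition function of a high temperature Ising model on expanders and lattices. The whole obstruction lies in the entropy term, so strengthening the hierarchy for the marginals does not remove it.

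Two questions remain. Our polymatroids need not be entropy functions of random variables, so non-Shannon inequalities, or inequalities special to binary spins, might give a concave surrogate that converges faster. It would also be interesting to find the exact exponent of $k$ in Theorem~\ref{t:exp} for random regular graphs.

\end{document}
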